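# Which Sequences of Optimal Partitions Occur in Parametric Linear Programming?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the right-hand side of a linear program (LP) moves along a segment, the program passes through a finite sequence of optimal partitions. We ask which sequences occur. If every index may be repeated, a simple inclusion condition gives the answer. Without repetition, recognizing these sequences is complete for the existential theory of the reals. This holds even if consecutive partitions differ by a single pivot. It also holds for programs with $n$ variables and a prescribed number of $n-5$ equality constraints, and for convex quadratic programs with $n-6$ equality constraints. Moreover, a sequence of partitions can force the optimal value function of an LP to encode any given planar configuration of points and lines. Hence some sequences require irrational data, and others admit rational data only of size $2^{\Omega(n)}$.

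**Key words:** Parametric Programming, Optimal Partition, Universality, Existential Theory of the Reals

## 1 Introduction

We consider the parametric linear program

$$(P_\lambda)\qquad \min\{c^Tx \;:\; Ax=b+\lambda\Delta b,\ x\ge 0\},$$

where $A$ is a real $m\times n$ matrix of rank $m$, together with its dual

$$(D_\lambda)\qquad \max\{(b+\lambda\Delta b)^Ty \;:\; A^Ty+s=c,\ s\ge 0\}.$$

Their optimal value is denoted by $f(\lambda)$. Where it is finite, let $B$ consist of the indices $i$ with $x_i>0$ in some primal optimal solution, and let $N$ consist of those with $s_i>0$ in some dual optimal solution. These sets are complementary [8], and $(B,N)$ is the *optimal partition*.

Adler and Monteiro [2] and Berkelaar, Roos and Terlaky [5] based parametric analysis on this partition. The function $f$ is convex and piecewise linear. Its breakpoints are called *transition-points*. Between consecutive transition-points the dual optimal set, and hence the optimal partition, is constant [5, Theorems 11 and 25]. The dual optimal set grows at a transition-point, then shrinks again, and never returns to an earlier value [5, Corollary 22 and Remark 1]. In this paper we examine how far this description can be completed.

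Fix a bounded interval $[\lambda_0,\lambda_K]$ on which $f$ is finite, and let $\lambda_1<\dots<\lambda_{K-1}$ be the transition-points in its interior. Let $(B_e,N_e)$ be the optimal partition on $(\lambda_{e-1},\lambda_e)$. We then say that the program *realizes* the sequence $B_1,\dots,B_K$. A sequence of subsets of $\{1,\dots,n\}$ is *realizable* if some LP with $n$ variables realizes it on some interval. The number $m$ is free unless we prescribe it. We assume $K\ge3$ throughout.

We obtain three results.

1. If every index is repeated $K$ times, one inclusion condition characterizes the realizable sequences. Every convex piecewise linear function with $K$ pieces is then a possible optimal value function (Theorem 3).
2. Without repetition, the sequence can impose the incidences of an arbitrary configuration of points and lines on the graph of $f$ (Theorems 4 and 5). Every real algebraic number is needed for some sequence, and rational data may need exponentially many bits (Corollaries 7 and 8). The programs used here are degenerate.
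3. Realizability is $\exists\mathbb R$-complete. This remains true for sequences of single pivots (Theorem 12), and when $m=n-5$ is prescribed (Theorem 13). For convex quadratic programs it is true when $m=n-6$ is prescribed (Theorem 14).

Here $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP. Thus, unless $\mathrm{NP}=\exists\mathbb R$, the conditions of [5] cannot be extended to a characterization with certificates that can be checked in polynomial time.

The closest earlier results concern complete combinatorial structures. Mnëv [12] and Shor [16] proved universality and hardness for planar point configurations. Richter-Gebert [14] did so for face lattices of 4-polytopes, and Adiprasito and Padrol [1] proved universality for neighborly simplicial polytopes. Irrational polytopes go back to Perles (see [10]), and exponential encoding length to Goodman, Pollack and Sturmfels [9]. Shitov [15] proved universality for the nonnegative factorizations of a given matrix.

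A sequence of partitions carries less information than these structures. It lists one chain of faces along the boundary of a planar projection, and it specifies neither the other faces nor any numerical data. Barnette [4] showed that such chains are very flexible in dimension three: every cycle in the graph of a 3-polytope bounds a projection of some combinatorially equivalent polytope. We know of no earlier result on the complexity of recognizing partition sequences. Sources of individual techniques are given where we use them.

Section 2 contains a small example. Section 3 expresses realizability as a factorization problem and proves the first result. Section 4 treats the optimal value function. The recognition problem is studied in Section 5 for linear programming and in Section 6 for quadratic programming.

## 2 What the Partitions Determine - An Example

**Example 1** Consider the problem

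$$
\begin{aligned}
\min\quad & 3x_1+2x_2+3x_3\\
\text{s.t.}\quad & -3x_1+x_2+3x_3=\lambda,\\
& -20x_1+4x_2+15x_3+x_4=20,\\
& x_1+x_2+x_3-x_5=1,\qquad x\ge0,
\end{aligned}
$$

for $-4\le\lambda\le6$. Its partitions and optimal values are as follows.

| $e$ | interval | $B_e$ | $N_e$ | $f(\lambda)$ |
|---|---|---|---|---|
| 1 | $(-4,-3)$ | $\{1,4,5\}$ | $\{2,3\}$ | $-\lambda$ |
| 2 | $(-3,1)$ | $\{1,2,4\}$ | $\{3,5\}$ | $(9-\lambda)/4$ |
| 3 | $(1,3)$ | $\{2,3,4\}$ | $\{1,5\}$ | $(3+\lambda)/2$ |
| 4 | $(3,4)$ | $\{3,4,5\}$ | $\{1,2\}$ | $\lambda$ |
| 5 | $(4,5)$ | $\{2,3,5\}$ | $\{1,4\}$ | $6\lambda-20$ |
| 6 | $(5,6)$ | $\{1,2,5\}$ | $\{3,4\}$ | $(13\lambda-45)/2$ |

The lines carrying pieces 1 and 4 meet in the origin. The line through the second and fifth corners of the graph, $(1,2)$ and $(5,10)$, also passes through the origin.

These three lines are concurrent for *every* LP with this sequence of partitions. Optimal solutions at the two corners are supported in $\{2,4\}$ and $\{2,5\}$, and each of these sets meets $N_1$ and $N_4$ in the index 2 only. The four duality gaps $x^Ts$ therefore form a $2\times2$ matrix of rank one. We shall see in Section 4.1 that this is equivalent to concurrency. $\diamond$

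The example is a form of the known concurrency condition for hexagons that are projections of triangular prisms (see [13]).

## 3 Optimal Partitions and Duality Gaps

### 3.1 A factorization

We write $\sigma(v)$ for the support of a vector $v$. Let $f$ be a convex piecewise linear function with $K$ pieces on $[\lambda_0,\lambda_K]$, and let $f_e$ be the affine function that agrees with $f$ on $[\lambda_{e-1},\lambda_e]$. Define

$$S(t,e):=f(t)-f_e(t).$$

This number is nonnegative, and it is zero exactly when $t\in[\lambda_{e-1},\lambda_e]$.

**Lemma 1** Let an LP with optimal value function $f$ realize $B_1,\dots,B_K$. Let $(y^e,s^e)$ be dual optimal on $(\lambda_{e-1},\lambda_e)$ with $\sigma(s^e)=N_e$. If $x$ is optimal at $t\in[\lambda_0,\lambda_K]$, then $x^Ts^e=S(t,e)$. In particular, $\sigma(x)\subseteq B_e$ if and only if $t\in[\lambda_{e-1},\lambda_e]$.

**Proof:** The affine functions $(b+\lambda\Delta b)^Ty^e$ and $f_e(\lambda)$ agree on an interval, hence everywhere. So $x^Ts^e=c^Tx-(b+t\Delta b)^Ty^e=f(t)-f_e(t)$. $\square$

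The converse is a version of the factorization theorem of Yannakakis [18]. We include a proof because we need to control the supports and the number of variables.

**Lemma 2** Let $f$ be convex and piecewise linear with $K$ pieces. Let $B_1,\dots,B_K\subseteq\{1,\dots,n\}$ have complements $N_1,\dots,N_K$. Let $\Lambda\subset[\lambda_0,\lambda_K]$ be a finite set containing $\lambda_0,\dots,\lambda_K$. Suppose that nonnegative vectors $x^t$ $(t\in\Lambda)$ and $s^e$ $(1\le e\le K)$ in $\mathbb R^n$ satisfy

$$(x^t)^Ts^e=S(t,e),\qquad \sigma(s^e)=N_e,\qquad \bigcup_{t\in\Lambda\cap[\lambda_{e-1},\lambda_e]}\sigma(x^t)=B_e.$$

Then some LP with $n$ variables realizes $B_1,\dots,B_K$ and has optimal value function $f$ on $[\lambda_0,\lambda_K]$. If all given numbers are rational, its data can be chosen rational.

**Proof:** Let $\mathcal A\subseteq\mathbb R^{n+1}$ be the affine hull of the points $(x^t,t)$. Since the last coordinate is not constant on $\mathcal A$, we can write $\mathcal A=\{(x,\lambda):Ax=b+\lambda\Delta b\}$ with $A$ of full row rank.

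On $\mathcal A$ the function $x^Ts^e+f_e(\lambda)$ does not depend on $e$, because it equals $f(t)$ at each point $(x^t,t)$. Hence $f_1-f_2$ and $f_2-f_3$ agree on $\mathcal A$ with linear functions of $x$. These two differences are nonzero multiples of $\lambda-\lambda_1$ and $\lambda-\lambda_2$, so they span all affine functions of $\lambda$. Consequently there is a vector $c$ such that

$$c^Tx=x^Ts^e+f_e(\lambda)\qquad\text{for all }(x,\lambda)\in\mathcal A\text{ and all }e.$$

Let $\lambda\in(\lambda_{e-1},\lambda_e)$. Every feasible $x$ has $c^Tx\ge f_e(\lambda)$, with equality exactly when $\sigma(x)\subseteq B_e$. Write $\lambda$ as a convex combination of all points of $\Lambda\cap[\lambda_{e-1},\lambda_e]$, with positive weights. The same combination of the $x^t$ is feasible and has support $B_e$. So the optimal value is $f_e(\lambda)$ and the optimal partition is $(B_e,N_e)$. The data were obtained by solving linear equations, which gives the last statement. $\square$

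### 3.2 Admissible sequences

Put $C_0:=B_1$, $C_K:=B_K$ and $C_a:=B_a\cap B_{a+1}$ for $0<a<K$. We call the sequence *admissible* if

$$C_a\subseteq B_e\quad\Longrightarrow\quad e\in\{a,a+1\}.$$

To *repeat* an index $K$ times means to replace it by $K$ indices that belong to the same sets $B_e$. The corresponding columns of $A$ need not be equal. Repetition does not affect admissibility.

**Theorem 3** Every realizable sequence is admissible. Conversely, repeat every index of an admissible sequence $K$ times. Then every convex piecewise linear function with $K$ pieces is the optimal value function of an LP realizing the resulting sequence.

**Proof:** Let $x$ be optimal at $\lambda_a$ in a realization. Lemma 1 gives $\sigma(x)\subseteq C_a$. If $C_a\subseteq B_e$, the same lemma gives $e\in\{a,a+1\}$.

For the converse, let $\Lambda$ consist of $\lambda_0,\dots,\lambda_K$ and the midpoints of the $K$ intervals. Put $C(\lambda_a):=C_a$, and put $C(t):=B_e$ if $t$ is the midpoint of interval $e$. By admissibility, $S(t,e)>0$ exactly when $C(t)\cap N_e\ne\emptyset$.

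Divide $S(t,e)$ equally among the indices of $C(t)\cap N_e$. This gives $S=\sum_iS_i$, where $S_i$ is positive on the rectangle $\{t:i\in C(t)\}\times\{e:i\in N_e\}$ and zero elsewhere.

A positive matrix $M$ with at most $K$ columns is a sum of $K$ positive matrices of rank one. To see this, write $M=(MW^{-1})W$ with $W$ positive and close to the identity, and split terms if there are too few. Apply this to each $S_i$ on its rectangle. The factors define the coordinates of $x^t$ and $s^e$ for the $K$ copies of $i$. If one side of the rectangle is empty, use the value 1 on the other side. Lemma 2 now applies. $\square$

## 4 Prescribing the Optimal Value Function

### 4.1 Concurrent lines

In this section we write $S(a,e)$ for $S(\lambda_a,e)$. A *block* is a product $\{a,a'\}\times\{e,e'\}$, where $a\ne a'$ number transition-points and $e\ne e'$ number pieces. We say that $f$ *satisfies* the block if

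$$S(a,e)\,S(a',e')=S(a,e')\,S(a',e). \tag{1}$$

Call the line through $(\lambda_a,f(\lambda_a))$ and $(\lambda_{a'},f(\lambda_{a'}))$ a *chord*. In coordinates $(\lambda,\varphi)$, equation (1) says that a nontrivial linear combination of $\varphi-f_e(\lambda)$ and $\varphi-f_{e'}(\lambda)$ vanishes on the chord. Equivalently, the chord passes through the intersection of the lines $\varphi=f_e(\lambda)$ and $\varphi=f_{e'}(\lambda)$.

A family of blocks is *spaced* if it has the following properties:

- The blocks are pairwise disjoint.
- No number is used both for a transition-point and for a piece.
- The numbers used lie in $\{1,\dots,K-1\}$, and any two distinct ones differ by at least 3.

**Theorem 4** For every spaced family $\mathcal F$ there is a sequence $B_1,\dots,B_K$ on at most $2K+|\mathcal F|$ indices with the following property. A convex piecewise linear function $f$ with $K$ pieces is the optimal value function of an LP realizing the sequence if and only if $f$ satisfies every block of $\mathcal F$. If such an $f$ has rational $\lambda_a$ and $f(\lambda_a)$, the LP can be chosen rational.

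**Proof:** Call $a\in\{0,\dots,K\}$ *marked* if some block uses it for a transition-point. For marked $a$, let $E_a$ be the set of all $e$ such that $(a,e)$ lies in a block.

Each variable has a *type* $I\subseteq\{0,\dots,K\}$. It belongs to $B_e$ if and only if $e-1\in I$ or $e\in I$. Let $N(I)$ be the set of the remaining $e\in\{1,\dots,K\}$. We use:

- one variable of type $\{a\}$ for each unmarked $a$;
- two variables, of types $\{a\}\cup E_a$ and $\{a\}\cup\{e-1:e\in E_a\}$, for each marked $a$;
- one variable $q$ for each block $\{a,a'\}\times\{e,e'\}$, of type
$$I_q:=\{a,a'\}\cup\bigl((E_a\cup E_{a'})\setminus\{e,e'\}\bigr).$$

By the spacing, $e,e'\in N(I_q)$.

*Necessity.* Let $(a,e)$ lie in block $q$. By Lemma 1, an optimal solution $x^a$ at $\lambda_a$ is supported in $B_a\cap B_{a+1}$. The number $a+1$ occurs only in the type $\{a+1\}$. Hence this intersection consists of the variables whose type contains $a$.

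Among these, the two variables belonging to $a$ lie in $B_e$. So does the variable of any other block that uses $a$, because the blocks are disjoint. Only $q$ remains, and so

$$S(a,e)=x^a_q\,s^e_q.$$

This holds for all four entries of the block, which proves (1).

*Sufficiency.* We construct nonnegative vectors for Lemma 2 with $\Lambda=\{\lambda_0,\dots,\lambda_K\}$. A variable of type $I$ will be positive in $x^a$ exactly for $a\in I$, and positive in $s^h$ exactly for $h\in N(I)$.

For a block $q$, equation (1) provides positive numbers $x_q^a,x_q^{a'},s_q^e,s_q^{e'}$ whose products are the four entries of $S$ in the block. Put $s_q^h:=\delta$ for all other $h\in N(I_q)$.

For marked $a$ consider

$$R(a,h):=S(a,h)-\sum_qx_q^as_q^h .$$

This vanishes for $h\in E_a\cup\{a,a+1\}$. For all other $h$ it is positive if $\delta>0$ is small. By the spacing, these other $h$ form exactly the union of the sets $N(I)$ of the two variables belonging to $a$. Give both variables the value 1 in $x^a$. Define their values in $s^h$ by dividing $R(a,h)$ equally among those of them for which $h\in N(I)$. Now $(x^a)^Ts^h=S(a,h)$ for all marked $a$.

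Finally let $a$ be unmarked. In $x^a$, give the variable of type $\{a\}$ the value 1, and give every other variable whose type contains $a$ the value $\varepsilon$. Define the value of the first variable in $s^h$ by the equation $(x^a)^Ts^h=S(a,h)$. This value is zero for $h\in\{a,a+1\}$. It is positive for all other $h$ if $\varepsilon>0$ is small.

Lemma 2 applies, and all choices can be made rational when $f$ is rational. $\square$

### 4.2 Configurations of points and lines

A *configuration* consists of finitely many distinct points and distinct lines in the real projective plane, together with a list of some of their incidences. Its *size* is the total number of points, lines and listed incidences. A *copy* is a correspondingly labelled family of distinct points and distinct lines that has all the listed incidences.

**Theorem 5** For every configuration of size $\ell$ there is a realizable sequence on $O(\ell)$ indices with the following property. For every LP realizing the sequence, certain prescribed chords, together with the intersections of certain prescribed pairs of lines $\varphi=f_e(\lambda)$, form a copy of the configuration. If the configuration is rational, some LP with rational data realizes the sequence.

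**Proof:** Choose affine coordinates $(\lambda,\varphi)$ in which all points are finite and no line is horizontal, vertical or at infinity. Choose $R$ larger than the ordinates of all points and of all finite intersections of two lines. Consider the parabola $\varphi=R+\eta\lambda^2$ for small $\eta>0$.

Each line meets the parabola twice. As $\eta\downarrow0$, one abscissa stays bounded and the other has order $\eta^{-1}$. Each point lies on two tangents, which touch the parabola at abscissae of order $\eta^{-1/2}$. No two lines meet on the parabola. For small $\eta$, no line joining two of the points is a tangent. So we can fix $\eta$ such that all these abscissae are distinct.

Let $f$ be the maximum of the following affine functions:

- the two tangents through each point of the configuration;
- at each intersection with a line of the configuration, two lines through that intersection whose slopes differ from the slope of the parabola by $\pm\delta$;
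- three additional tangents in each gap between the abscissae above, and three beyond either end.

Restrict $f$ to an interval containing all abscissae used in its interior. For small $\delta>0$ each of these functions contributes a piece, and each intersection with a line of the configuration is a corner.

Every line of the configuration is now a chord $\{a,a'\}$, and every point is determined by a pair of pieces $\{e,e'\}$. The listed incidences define a spaced family of blocks, all satisfied by $f$. Theorem 4 gives a realizable sequence on $O(\ell)$ indices.

In any realization, the corresponding chords and points have the listed incidences, again by Theorem 4. The chords are distinct because no three corners of a convex piecewise linear function are collinear. The points are distinct because no three of the lines carrying its pieces are concurrent.

If the configuration is rational, choose rational coordinates. Replace each tangent through a point of the configuration by a nearby rational line through that point. Move each prescribed corner to a nearby rational point on its line, and make the remaining choices rational. Small changes preserve the order of the pieces, so Theorem 4 gives rational data. $\square$

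### 4.3 Irrational data and large data

The next lemma is von Staudt's classical construction (see [6, Chapter 8]).

**Lemma 6** Let $V\subset\mathbb R$ be a finite set containing 0 and 1. Let $k$ true relations of the forms $u+v=w$ and $uv=w$ among its elements be given. There is a configuration of size $O(|V|+k)$ such that every copy determines a map $v\mapsto v'$ from $V$ to $\mathbb R$ that fixes 0 and 1 and preserves the relations. Each $v'$ with $v\ne0,1$ is a cross-ratio of four points of the copy. If $V\subset\mathbb Q$, the configuration is rational.

**Proof:** Take the points $(0,0)$ and $(1,1)$, the infinite points of the two axes, and the six lines joining them. Add the infinite point of the diagonal. For $v\in V$, add the point $(v,v)$ on the diagonal and the horizontal and vertical lines through it.

For a relation $u+v=w$, add $(0,u)$, $(v,w)$ and the line of slope 1 through them. For a relation $uv=w$, add $(1,u)$, $(v,w)$ and the line through them and the origin. List the incidences in this description, including those at infinity and those of each finite point with its horizontal and vertical line.

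In a copy the first six lines are distinct, so no three of the first four points are collinear. A projective transformation returns these four points to their original positions. The copy of $(v,v)$ then becomes a finite point $(v',v')$, and the listed incidences give $u'+v'=w'$ and $u'v'=w'$, respectively. The number $v'$ is a cross-ratio of $(v',v')$, $(0,0)$, $(1,1)$ and the infinite point of the diagonal. $\square$

Recall that $f_e(\lambda)=b^Ty+\lambda\Delta b^Ty$ for a vertex $y$ of the dual feasible region. So the coefficients of $f_e$ lie in the field generated by the data. For rational data, their encoding length is polynomial in that of the data.

**Corollary 7** For every real algebraic number $\alpha$ there is a realizable sequence such that, for every LP realizing it, $\alpha$ lies in the field generated by the coefficients of $f_1,\dots,f_K$. In particular, some realizable sequences are realized by no LP with rational data.

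**Proof:** Let $F\subset\mathbb C$ be the normal closure of $\mathbb Q(\alpha)$, and write $F\cap\mathbb R=\mathbb Q(\theta)$. Any real root $\theta'$ of the minimal polynomial of $\theta$ lies in $F\cap\mathbb R$ and has the same degree as $\theta$. So it generates the same field, which contains $\alpha$.

Express the polynomial equation for $\theta$ by additions and multiplications, and apply Lemma 6 and Theorem 5. In every realization, some real root $\theta'$ is a cross-ratio of four intersections of lines $\varphi=f_e(\lambda)$. $\square$

**Corollary 8** For infinitely many $n$ there is a sequence on $n$ indices that is realized by an LP with rational data, but only by data of encoding length $2^{\Omega(n)}$.

**Proof:** Use the relation $1+1=2$ followed by $k$ squarings, in the manner of [9]. Lemma 6 and Theorem 5 give a sequence with $n=O(k)$ that has a rational realization. In every realization, $2^{2^k}$ is a fixed rational function of the coefficients of eight pieces. If these are rational, one of them has encoding length $\Omega(2^k)$. $\square$

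## 5 Recognizing Sequences in Linear Programming

We first construct an LP that follows a given walk on a polytope. We then show that, if the walk is traversed seven times, the vertices it visits can be recovered from any LP with the same partitions and at least as many constraints.

### 5.1 Following a walk

Let $Z_0,\dots,Z_L$ be subsets of $\{1,\dots,r\}$. Take a set $W=\{\omega_1,\dots,\omega_{2L}\}$ of new indices, so that $n=r+2L$. The *walk sequence* of $Z_0,\dots,Z_L$ is defined, for $j=1,\dots,L$, by

$$
\begin{aligned}
B_{3j-2}&:=Z_{j-1}\cup(W\setminus\{\omega_{2j-1}\}),\\
B_{3j-1}&:=Z_{j-1}\cup Z_j\cup(W\setminus\{\omega_{2j-1},\omega_{2j}\}),\\
B_{3j}&:=Z_j\cup(W\setminus\{\omega_{2j}\}).
\end{aligned}
\tag{2}
$$

The following construction is in the spirit of the deformed products of Amenta and Ziegler [3].

**Lemma 9** Let the polytope $\Pi$ be the set of nonnegative points of a $d$-dimensional affine subspace of $\mathbb R^r$. Let $v_0,\dots,v_L$ be vertices of $\Pi$ such that consecutive ones are joined by an edge, and put $Z_j:=\sigma(v_j)$. Then the walk sequence is realized by an LP with $m=n-d-1$. In the interior of each of its intervals the primal optimal solution is unique.

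**Proof:** Choose $\eta_j\in\mathbb R^r$ such that $\eta_j^Tz$ is minimized over $\Pi$ exactly on the edge $[v_{j-1},v_j]$. Put

$$\gamma_{2j-1}:=\eta_j+\delta(v_j-v_{j-1}),\qquad \gamma_{2j}:=\eta_j-\delta(v_j-v_{j-1}).$$

For small $\delta>0$, the unique minimizers of $\gamma_{2j-1}^Tz$ and $\gamma_{2j}^Tz$ are $v_{j-1}$ and $v_j$, respectively. For $k=1,\dots,2L$ define

$$h_k(\lambda,z):=k\lambda-\tfrac12k^2+\varepsilon\gamma_k^Tz,$$

and consider, for $1\le\lambda\le2L$, the problem

$$\min\{\varphi \;:\; z\in\Pi,\ \ w_k=\varphi-h_k(\lambda,z)\ge0\ \text{ for all }k\}. \tag{3}$$

We associate $w_k$ with the index $\omega_k$ and put $x=(z,w)$. After eliminating $\varphi$, the equations in (3) define an affine space of pairs $(x,\lambda)$. It has dimension $d+2$, and $\lambda$ is not constant on it. The linear function $w_1+\varepsilon\gamma_1^Tz$ equals $\varphi-\lambda+\frac12$ and may serve as the objective. So (3) has the form $(P_\lambda)$ with $m=n-d-1$.

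We have $h_{k+1}-h_k=\lambda-\tau_k(z)$, where

$$\tau_k(z):=k+\tfrac12+\varepsilon(\gamma_k-\gamma_{k+1})^Tz .$$

Choose $\varepsilon>0$ so small that $k<\tau_k(z)<k+1$ on $\Pi$ for $1\le k<2L$. Put $\tau_0:=1$ and $\tau_{2L}:=2L$. Then $h_k$ is largest among $h_1,\dots,h_{2L}$ exactly when $\tau_{k-1}(z)\le\lambda\le\tau_k(z)$. Moreover, $\tau_{2j-1}$ increases strictly along the edge from $v_{j-1}$ to $v_j$. There are three cases for each $j$.

(i) Let $\tau_{2j-2}(v_{j-1})<\lambda<\tau_{2j-1}(v_{j-1})$. Every feasible point satisfies
$$\varphi\ge h_{2j-1}(\lambda,z)\ge h_{2j-1}(\lambda,v_{j-1}).$$
This bound is attained, and only with $z=v_{j-1}$. Among the $w_k$, only $w_{2j-1}$ then vanishes.

(ii) Let $\tau_{2j-1}(v_{j-1})<\lambda<\tau_{2j-1}(v_j)$. Every feasible point satisfies $\varphi\ge\frac12(h_{2j-1}+h_{2j})$, and the right-hand side is minimized over $\Pi$ exactly on the edge. The resulting bound is attained only at the interior point $z$ of the edge with $\tau_{2j-1}(z)=\lambda$. There precisely $w_{2j-1}$ and $w_{2j}$ vanish.

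(iii) Let $\tau_{2j-1}(v_j)<\lambda<\tau_{2j}(v_j)$. As in (i), the unique optimum has $z=v_j$, and only $w_{2j}$ vanishes.

These intervals follow each other and fill $[1,2L]$ up to their endpoints. On each, the optimal solution is affine in $\lambda$ and has the support given in (2). Consecutive supports differ, so the common endpoints are transition-points. $\square$

### 5.2 Recovering the vertices

We call the list $Z_0,\dots,Z_L$ *sevenfold* if $L=7L'$ and $Z_{j+L'}=Z_j$ whenever both sets are defined.

**Lemma 10** Suppose that an LP with $m\ge n-d-1$ realizes the walk sequence of a sevenfold list. Then there are nonnegative vectors $z^j\in\mathbb R^r$ with $\sigma(z^j)=Z_j$ whose linear span has dimension at most $d+1$.

**Proof:** Divide $[\lambda_0,\lambda_K]$ into seven *rounds*, each consisting of $3L'$ consecutive intervals. Fix $j\in\{1,\dots,L'\}$. By (2), the interior of each round contains a parameter value with an optimal solution whose first $r$ coordinates have support $Z_j$. Choose one such value in each round. Let $H_j$ be the convex hull of the seven corresponding points on the graph of $f$.

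We claim that the polygons $H_j$ have a common point. Write each as an intersection of finitely many closed half-planes. For one such half-plane, let $D$ be the set of all $\lambda\in[\lambda_0,\lambda_K]$ for which $(\lambda,f(\lambda))$ lies outside it. Since $f$ is convex, either $D$ or its complement is an interval. Also, $D$ omits an interior point of every round. If $D$ is an interval, it therefore meets at most two rounds. If its complement is an interval, it meets at most the first and last rounds.

It follows that any three of the half-planes all contain the graph over some round. By Helly's theorem all the half-planes have a common point $(\bar\lambda,\bar\varphi)$. This proves the claim.

Express $(\bar\lambda,\bar\varphi)$ as a convex combination of the seven points defining $H_j$. The same combination of the seven optimal solutions is a nonnegative vector $x^j$. Its first $r$ coordinates form a vector $z^j$ with support $Z_j$, and

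$$Ax^j=b+\bar\lambda\Delta b,\qquad c^Tx^j=\bar\varphi .$$

The vector $c$ is not in the row space of $A$, since $f$ is not affine. So all $x^j$ lie in one affine space of dimension $n-m-1\le d$. The lemma follows. $\square$

### 5.3 Sequences of single pivots

A *pivot sequence* is a sequence in which $B_{e+1}$ always arises from $B_e$ by removing one index and adding another. Such a sequence bounds the number of constraints from below.

**Lemma 11** If an LP realizes a pivot sequence in which no index belongs to all sets, then $m\ge|B_1|$.

**Proof:** For $i\in B_1$, let $e(i)$ be the first $e$ with $i\notin B_e$. These numbers are distinct. With $s^e$ as in Lemma 1, the vector $s^{e(i)}-s^1$ lies in the row space of $A$. It is positive at $i$, and zero at every $i'\in B_1$ with $e(i')>e(i)$. Hence these $|B_1|$ vectors are linearly independent. $\square$

We use the following theorem of Mnëv [12] and Shor [16]; see [11] for an exposition. Let $\chi$ be an alternating map from the ordered triples of distinct elements of $\{1,\dots,p\}$ to $\{-1,1\}$. It is $\exists\mathbb R$-complete to decide whether there are $p$ points in the plane whose triples have the orientations $\chi$. Our encoding of these points in a polytope is a form of affine Gale diagram [17].

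**Theorem 12** Deciding whether a sequence is realizable is $\exists\mathbb R$-complete, even for pivot sequences. The same holds if the program is required to be primal and dual nondegenerate in the interior of each interval.

**Proof:** *Membership.* Consecutive sets must differ. Take as unknowns the data and the numbers $\lambda_0<\dots<\lambda_K$. For each $e$, require primal and dual feasible solutions with $\sigma(x)\subseteq B_e$ and $\sigma(s)\subseteq N_e$ at both ends and at the midpoint of interval $e$. At the midpoint, require equality of the supports.

These conditions are necessary by Lemma 1. They are sufficient because convex combinations give strictly complementary solutions throughout the open interval. Full row rank is expressed by the existence of a right inverse, and there are at most $n$ values of $m$ to consider. Nondegeneracy amounts to invertibility of each $A_{B_e}$.

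*The reduction.* Let $\chi$ be given, with $p\ge4$. Say that the triples $\{i,j,k\}$ and $\{i,j,k'\}$, with $k\ne k'$, *overlap* if $\chi(i,j,k)=\chi(i,j,k')$.

For four points in general position in the plane, the four triples are connected under this relation. Indeed, the two triples containing an edge of their convex hull overlap, and these overlaps suffice whether the hull is a triangle or a quadrilateral. We reject $\chi$ if this connectedness fails for some four-element set.

Otherwise the overlap graph on all triples is connected. Compute a closed walk $T_0,T_1,\dots,T_M=T_0$ in this graph that visits every triple, with $M=O(p^3)$. Take new indices $q_1,\dots,q_M$, and put $r:=p+M$ and $d:=r-4$. Form the closed list

$$T_0\cup\{q_1\},\ \ T_1\cup\{q_1\},\ \ T_1\cup\{q_2\},\ \ T_2\cup\{q_2\},\ \dots,\ \ T_M\cup\{q_M\},\ \ T_0\cup\{q_1\}.$$

Traverse it seven times to obtain $Z_0,\dots,Z_L$. Consecutive sets differ by one exchange, so the walk sequence is a pivot sequence. It has polynomial size, its sets have $n-d-1$ elements, and no index belongs to all of them.

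*From points to a program.* Suppose that $u_1,\dots,u_p\in\mathbb R^2$ have the orientations $\chi$. Let $G$ be the $3\times r$ matrix with columns $G_i=(u_i,1)$ for $i\le p$ and $G_{q_j}=-(o_j,1)$. Here $o_j$ is a common interior point of the triangles $T_{j-1}$ and $T_j$, which exists because they overlap.

For every $j$ the kernel of $G_{Z_j}$ is spanned by a positive vector. Hence $Z_j$ is a nondegenerate feasible basis of

$$\Pi:=\Bigl\{z\ge0 \;:\; Gz=0,\ \sum_iz_i=1\Bigr\}.$$

The four equations define an affine space of dimension $d$. Consecutive bases differ by one exchange, so their vertices are joined by an edge.

By Lemma 9, an LP with $m=|B_e|$ realizes the sequence and has a unique primal optimal solution in the interior of each interval. Uniqueness implies that the columns of $A_{B_e}$ are independent [5, Lemma 2]. So $B_e$ is a basis with positive basic variables and positive reduced costs.

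*From a program to points.* Suppose that some LP realizes the sequence. By Lemmas 11 and 10, there are nonnegative vectors $z^j$ with supports $Z_j$ that span a space of dimension at most $r-3$. Choose a $3\times r$ matrix $G$ of rank 3 with $Gz^j=0$ for all $j$.

Each column of $G_{Z_j}$ lies in the span of the other three. Consecutive sets $Z_j$ share three elements, so all matrices $G_{Z_j}$ have the same column space. Every column of $G$ occurs in one of them, so this space is $\mathbb R^3$. In particular, any three columns of $G_{Z_j}$ are independent.

Consider a step of the walk from $\{i,j,k\}$ to $\{i,j,k'\}$, with its new index $q$. The vector $-G_q$ is a positive combination of the columns of either triple. Therefore $\det(G_i,G_j,G_k)$ and $\det(G_i,G_j,G_{k'})$ both have the sign of $\det(G_i,G_j,-G_q)$. The walk visits all triples. So, after replacing $G$ by $-G$ if necessary, the signs of the determinants on $\{1,\dots,p\}$ are exactly $\chi$.

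No four of $G_1,\dots,G_p$ have a positive linear dependence, since otherwise no two of their triples would overlap. By Carathéodory's theorem, the convex hull of these vectors does not contain the origin. So they lie in an open half-space. A linear map with positive determinant, followed by positive scalings, brings them to the form $(u_i,1)$. The points $u_i$ have the orientations $\chi$. $\square$

### 5.4 A fixed number of degrees of freedom

Degenerate programs give hardness with $n-m$ fixed. We use Richter-Gebert's theorem [14] that it is $\exists\mathbb R$-complete to decide whether a given finite lattice is the face lattice of a 4-dimensional polytope.

**Theorem 13** It is $\exists\mathbb R$-complete to decide whether a sequence on $n$ indices is realized by an LP with $m=n-5$.

**Proof:** Membership follows as in Theorem 12. Let a lattice be given, and call its atoms *vertices* and its $r$ coatoms *facets*. We reject it unless it has the following properties, which hold for every 4-polytope and can be checked in polynomial time:

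- All maximal chains have six elements.
- Every element is a join of vertices and a meet of facets.
- Every interval of length two has four elements.
- The graph formed by the vertices and the elements of rank two is connected.

Choose a closed walk through all vertices of this graph and traverse it seven times. Let $Z_j$ be the set of facets that do not lie above its $j$th vertex. We output the walk sequence.

Suppose that the lattice belongs to a 4-polytope. The slacks of the facet inequalities embed this polytope in $\mathbb R^r$ as required in Lemma 9. So the sequence is realized with $m=n-5$.

Conversely, suppose that it is realized with $m=n-5$. Lemma 10 gives a vector $z^v\ge0$ for each vertex $v$ such that

$$z^v_F=0\iff v\le F,\qquad \dim\operatorname{span}\{z^v\}\le5. \tag{4}$$

Such vectors determine a polytope with the given face lattice (compare Dobbins [7]). We give the argument for completeness.

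Scale each $z^v$ to have coordinate sum 1, and let $\Pi$ be their convex hull. Then $\dim\Pi\le4$. For a lattice element $u$, let $\Pi_u$ be the face of $\Pi$ defined by $z_F=0$ for all facets $F\ge u$. By the second property above, $z^v\in\Pi_u$ if and only if $v\le u$. By the same property, $\Pi_u\subseteq\Pi_{u'}$ if and only if $u\le u'$.

Thus $\dim\Pi=4$, and maximal chains of the lattice give maximal chains of faces. By the third property, the set of chains so obtained is closed under replacing one face. Any two maximal chains of faces of a polytope are connected by such replacements. Hence every face of $\Pi$ is some $\Pi_u$. $\square$

**Remark 1** In terms of $s$ alone, $(D_\lambda)$ is an LP in standard form with $n-m$ equations and a perturbed objective, up to an affine function of $\lambda$. This correspondence can be reversed, and it exchanges $B$ and $N$. So for perturbations of the objective, Theorem 13 gives $\exists\mathbb R$-completeness with only five equality constraints.

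## 6 Recognizing Sequences in Quadratic Programming

Now consider

$$(QP_\lambda)\qquad \min\{c^Tx+\tfrac12x^TQx \;:\; Ax=b+\lambda\Delta b,\ x\ge0\},$$

with $Q$ symmetric and positive semidefinite. Its optimal partition has a third class $T$, formed by the indices for which $x_i$ and $s_i$ vanish in all optimal solutions [5]. We say that the program realizes $B_1,\dots,B_K$ if consecutive sets differ and there are numbers $\lambda_0<\dots<\lambda_K$ such that its partition on $(\lambda_{e-1},\lambda_e)$ is $(B_e,N_e,\emptyset)$.

Lemma 10 used the linearity of the objective. One additional degree of freedom allows us to use feasibility alone.

**Theorem 14** It is $\exists\mathbb R$-complete to decide whether a sequence on $n$ indices is realized by a convex quadratic program with $m=n-6$.

**Proof:** For membership, write $Q=V^TV$ and use the conditions from Theorem 12 with the dual equation $A^Ty+s-Qx=c$. They remain necessary at the ends of each interval. This is because the set of $\lambda$ admitting a solution supported in $(B_e,N_e)$ is a projection of a polyhedron, and hence closed.

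For hardness, start with a lattice as in Theorem 13. Add to its graph an *apex* adjacent to all vertices, and assign to the apex the set $\{r+1\}$. Take a closed walk through all vertices and the apex, traverse it seven times, and form the walk sequence.

Suppose that the lattice belongs to a 4-polytope $\Pi\subset\mathbb R^r$, embedded by its facet slacks. The pyramid

$$\{(tz,1-t):z\in\Pi,\ 0\le t\le1\}$$

is the nonnegative part of a 5-dimensional affine space. Lemma 9 realizes the sequence with $Q=0$ and $m=n-6$.

Conversely, suppose that a convex quadratic program with $m=n-6$ realizes it. For every $e$, choose an optimal solution with support $B_e$. All these solutions lie in the linear space

$$U:=\{x:Ax\in\operatorname{span}(b,\Delta b)\},$$

which has dimension at most 8.

Take the solutions belonging to three intervals $3j$ with $Z_j=\{r+1\}$. Their first $r$ coordinates vanish. On the three corresponding indices $\omega_{2j}$ they form a $3\times3$ matrix with zero diagonal and positive entries elsewhere. Its determinant is positive, so the three solutions are linearly independent.

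Hence the projection of $U$ onto the first $r$ coordinates has dimension at most 5. The projections of the solutions on the remaining intervals $3j$ provide vectors satisfying (4). As in Theorem 13, the lattice is the face lattice of a 4-polytope. $\square$

## 7 Summary and Conclusions

The description of consecutive optimal partitions in [5] can be completed if indices may be repeated. In that case admissibility is the only restriction, and the partitions say nothing about the optimal value function beyond its number of pieces.

For a given set of indices the situation is different. The partitions can force the optimal value function to carry any planar incidence configuration. Recognizing the sequences that occur is as hard as solving polynomial systems over the reals. The second statement does not depend on degeneracy, so it applies to the classical analysis by optimal bases as well.

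We have not determined the complexity for linear programs with $n-m\le4$, or for quadratic programs when $m$ is not prescribed. We also do not know whether recognizing pivot sequences remains hard when $n-m$ is fixed.
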